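# Uniqueness Sets and the Maximum Likelihood Threshold of Higher-Order Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a Markov random field is ill-posed when data are scarce, because the likelihood may have no maximizer. For the model with all interactions of order at most $q$ among $k$ binary variables, elementary arguments place the required number of uniform samples between $k^{\lfloor q/2\rfloor}$ and $k^q$. We prove that it is $\Theta(k^{q-1})$ for every fixed $q\ge3$. Above a constant multiple of $k^{q-1}$, the estimator exists with high probability. Below a smaller multiple, maximum likelihood memorizes: every maximizing sequence converges to the empirical distribution, and the $q$-way marginals determine the data set. The proof constructs, in polynomial time, an energy of degree $q$ whose global minima are exactly the samples. This gives a higher-order associative memory of optimal capacity, up to a constant factor, with no spurious ground states.

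## 1 Introduction

Markov random fields on binary variables appear in statistics and machine learning as log-linear models, Boltzmann machines and associative memories. Allowing interactions among up to $q$ of the $k$ variables makes them more expressive, at the price of about $k^q$ parameters. With too few observations, the parameters diverge during training and the maximum likelihood estimator (MLE) does not exist.

The number of parameters overstates the difficulty, since each observation carries $k$ bits. We show that the transition occurs when the number of observed bits is proportional to the number of parameters.

**Uniqueness sets.** Existence of the MLE is a sampling question about polynomials on the hypercube. The MLE exists exactly when no nonzero, nonnegative polynomial of degree at most $q$ vanishes on all the observations. Bogdan, Bosy and Skalski (2022) call such a sample a *set of uniqueness*, and use this criterion to study the following problem.

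**Problem 1.** *How many independent uniform samples from $\{\pm1\}^k$ are needed for the MLE of order $q$ to exist with high probability?*

They treat $q=1$, $q=k-1$ and $q=k$. For example, the threshold is $\log_2k$ for $q=1$ and $k2^k\log2$ for $q=k$. Skalski and Stroiński (2025) approach the intermediate orders through structured uniqueness sets.

**Current limitations.** For fixed $q$, squares of polynomials show that $\Omega(k^{\lfloor q/2\rfloor})$ samples are necessary, and a VC argument shows that $O(k^q)$ suffice. To our knowledge, even the correct exponent was unknown for $q\ge3$. A better lower bound requires a polynomial with many prescribed *global* minima. Results on associative memories give local minima. Certificates from tensor decomposition give global minima, but for random tensors of order three and dimension $n$ they reach only $n^{3/2}/\mathrm{polylog}\,n$ points (Kivva and Potechin, 2020).

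**Contributions.**

1. We solve Problem 1 up to a constant factor for every fixed $q\ge3$. The threshold is $\Theta(k^{q-1})$, with no logarithmic loss.
2. Below the threshold, we show that the model memorizes the sample exactly.
3. We give a polynomial-time rule that stores $\Theta(k^{q-1})$ random patterns as the only ground states of an energy of degree $q$.
4. We bound the threshold from above for arbitrary interaction hypergraphs and for nonuniform data.

The constants in our two bounds do not match, and we prove memorization only for uniform samples.

### 1.1 Related Work

**Existence of the MLE.** The geometric criterion goes back to Haberman (1974) and Barndorff-Nielsen (1978); see Fienberg and Rinaldo (2012). Thresholds have been studied for Gaussian graphical models (Uhler, 2012) and logistic regression (Candès and Sur, 2020). Kahle (2010) showed that any $2^q-1$ points span a face of the marginal polytope of order $q$. Our result is the average-case counterpart.

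**Associative memories.** The scale $k^{q-1}$ is familiar as the capacity of higher-order Hopfield networks for stable states (Baldi and Venkatesh, 1987). Hebb's rule reaches this scale if a small fraction of the bits may be wrong (Newman, 1988), and loses a logarithm otherwise (Krotov and Hopfield, 2016). Our upper bound is a version of the usual capacity argument, which goes back to Cover (1965). The main new result is the lower bound.

**Dual certificates.** Interpolating values and gradients is a standard way to build certificates (Candès and Fernandez-Granda, 2014). Li, Prater, Shen and Tang (2022) and Kivva and Potechin (2020) apply it to tensor decomposition, and theirs are the closest constructions to ours. Our analysis borrows random signs from Tang et al. (2013) and a moment comparison from Haagerup and Thorbjørnsen (1999) and Buchholz (2001). We also use polynomial extrapolation to decouple, in the spirit of Kwapień (1987) and O'Donnell and Zhao (2016).

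## 2 Preliminaries

### 2.1 Binary Markov Random Fields

**Setup.** Let $\Delta$ be a family of nonempty subsets of $[k]$. Let $\mathcal B_\Delta$ be the space of functions on $\{\pm1\}^k$ spanned by the constants and the monomials $\prod_{a\in S}x_a$, $S\in\Delta$. We write $\mathcal B_q$ when $\Delta$ consists of all nonempty sets of size at most $q$. The model consists of the distributions $\mu_f\propto e^f$, $f\in\mathcal B_\Delta$.

**Likelihood.** Given samples $X_1,\dots,X_m$, an MLE is a maximizer over $\mathcal B_\Delta$ of
$$\mathcal L(f)=\frac1m\sum_if(X_i)-\log\sum_xe^{f(x)}.$$
The sample is a *uniqueness set* if the only nonnegative $f\in\mathcal B_\Delta$ vanishing on it is $f=0$.

**Theorem 1** (Bogdan et al., 2022, Thm. 2.2). *The MLE exists if and only if the sample is a uniqueness set.*

### 2.2 Tensors

Let $n=\lfloor k/q\rfloor$ and $H=(\mathbb R^n)^{\otimes q}$. Split the first $qn$ coordinates of $x\in\{\pm1\}^k$ into $q$ blocks, and scale them to unit vectors $x^1,\dots,x^q\in\{\pm n^{-1/2}\}^n$. We call $t(x)=x^1\otimes\dots\otimes x^q$ a *sign tensor*. For every $T\in H$, the function $\langle T,t(x)\rangle$ belongs to $\mathcal B_q$.

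A *product tensor* is a tensor product of $q$ unit vectors. The *injective norm* $\|T\|_{\rm inj}$ is the maximum of $|\langle T,u\rangle|$ over product tensors $u$. Unmarked norms are Euclidean norms or operator norms.

## 3 Uniqueness and Memorization

Fewer than $\binom k{\lfloor q/2\rfloor}$ points never form a uniqueness set for $\mathcal B_q$. Indeed, some nonzero polynomial of degree at most $\lfloor q/2\rfloor$ vanishes on them, and we can square it.

This order is attained if the points can be designed. The support of a $q$-wise independent distribution is a uniqueness set, because a polynomial in $\mathcal B_q$ vanishing on it has mean zero. Such supports exist with $O(k^{\lfloor q/2\rfloor})$ points (Alon, Babai and Itai, 1986). Random samples need polynomially more points when $q\ge3$, and they fail in the following strong sense.

**Definition 1** (Memorization). A sample of $m<2^k$ distinct points is *memorized* if it is the zero set of a nonnegative $f\in\mathcal B_q$, and every function on the sample extends to an element of $\mathcal B_q$.

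**Proposition 1.** *For a memorized sample, the MLE does not exist, and every sequence of models whose likelihood tends to the supremum converges to the empirical distribution. Moreover, the empirical distribution is the only distribution with its $q$-way marginals.*

The proof is in App. B. We bound the threshold from above by examining single bit flips. We bound it from below by constructing the polynomial in Def. 1.

## 4 Main Results

**Theorem 2** (Maximum likelihood threshold). *For every $q\ge3$ there are constants $c_q,C_q>0$ with the following property. Let $X_1,\dots,X_m$ be independent and uniform on $\{\pm1\}^k$. With probability $1-O_q(k^{-2})$:*

1. *if $m\le c_qk^{q-1}$, the sample is memorized, so the MLE in $\mathcal B_q$ does not exist;*
2. *if $m\ge C_qk^{q-1}$, the MLE in $\mathcal B_q$ exists.*

### 4.1 Existence above the threshold

Call $\Delta$ *$D$-degenerate* if every nonempty $U\subseteq[k]$ has an element lying in at most $D$ of the sets $S\in\Delta$ with $S\subseteq U$.

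**Theorem 3.** *Let $\Delta$ be $D$-degenerate, with sets of size at most $q$, and let $0<\gamma\le1/2$. Suppose the samples are i.i.d. from a law under which each bit, given the others, takes each value with probability at least $\beta>0$. The MLE exists with probability at least $1-\gamma$ when*
$$m\ge C\beta^{-q}\big(qD\log(1/\beta)+\log(k/\gamma)\big),$$
*where $C$ is an absolute constant.*

The proof is in App. B. Part 2 of Thm. 2 is the case $\beta=1/2$, $D=k^{q-1}$, $\gamma=k^{-2}$. For $q=2$, Thm. 3 already matches the bound from squares.

### 4.2 Memorization below the threshold

Fix $q\ge3$ and assume $m\le\delta n^{q-1}$. The constant $\delta>0$ depends only on $q$ and is chosen last. All statements below assume that $\delta$ is small enough and that $n$ is large in terms of $q$ and $\delta$. The constants $C,C_0,C_1$ depend only on $q$, and not on $\delta$. Put
$$p=\lceil\log^2n\rceil,\qquad\mathsf M(Y)=(\mathbb E|Y|^p)^{1/p}.$$

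Write $t_i=t(X_i)=x_i^1\otimes\dots\otimes x_i^q$. Let $U_{i\ell}:\mathbb R^n\to H$ be the isometry that substitutes its argument for the $\ell$-th factor of $t_i$. The *tangent space* at sample $i$ is $V_i=\sum_\ell\operatorname{range}U_{i\ell}$, and $P_i$ is the orthogonal projection onto it. Define the operator $\Gamma$ on $\bigoplus_iV_i$ by
$$(\Gamma v)_i=\sum_{j\ne i}P_iv_j.$$

**The tangent spaces are nearly orthogonal.** This remains true although their dimensions may add up to a constant fraction of $\dim H$.

**Proposition 2.** *There is $C_0\ge1$ such that $\mathsf M(\|\Gamma\|)\le\varepsilon/e$, where $\varepsilon=C_0\sqrt\delta$. In particular, the event $\mathcal G=\{\|\Gamma\|\le\varepsilon\}$ has probability at least $1-e^{-p}$.*

**The certificate.** Hebb's rule uses the tensor $\sum_it_i$, in which each term disturbs the gradients at the other samples. We project that interference away. Let $\Pi_i$ be the orthogonal projection onto $\sum_{j\ne i}V_j$. On $\mathcal G$, set
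$$T=\sum_iw_i(t_i-\Pi_it_i),\qquad w_i=\frac1{1-\|\Pi_it_i\|^2}.\tag{1}$$

The main difficulty is to show that the corrections create no new peaks. Each correction depends on the entire sample, so a direct union bound is unavailable. We first project onto the tangent spaces of a random subsample of density $\theta\le1/2$, which leaves the remaining samples independent. We then extrapolate to $\theta=1$, one term of a Neumann series at a time.

**Proposition 3.** $\mathsf M\big(\mathbf 1_{\mathcal G}\|\sum_i\Pi_it_i\|_{\rm inj}\big)\le C\varepsilon^{1/3}$.

**Behavior far from and near the samples.** For a product tensor $u$, let $\rho(u)=\max_i|\langle t_i,u\rangle|$.

**Proposition 4.** *There is $C_1$ such that, for each fixed $\gamma\in[\varepsilon,1/2]$, the following has probability at least $1-2e^{-p}$: the event $\mathcal G$ holds, and $|\langle T,u\rangle|\le C_1\gamma^{1/4}$ for every product tensor with $\rho(u)\le\gamma$.*

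**Proposition 5.** *With probability $1-O_{q,\delta}(n^{-2})$, the event $\mathcal G$ holds and, for all $i$ and $\ell$,*
$$\langle T,t_i\rangle=1,\qquad\|U_{i\ell}^\top T-x_i^\ell\|_\infty\le10\varepsilon/\sqrt n.$$

Together, these estimates make the samples global maximizers.

**Theorem 4.** *There are $\delta,c>0$, depending only on $q$, such that the following holds with probability $1-O_q(n^{-2})$. The event $\mathcal G$ holds, $\langle T,t_i\rangle=1$ for all $i$, and $\langle T,u\rangle\le1-c/n$ for every sign tensor $u\notin\{t_1,\dots,t_m\}$.*

Props. 2–5 and Thm. 4 are proved in App. C.

## 5 Algorithm

The tensor $t(x)$ is unchanged when two blocks are negated, and it ignores the last $k-qn$ coordinates. Step (2) below removes these ambiguities.

1. Compute $T$ from (1), and put $F(x)=1-\langle T,t(x)\rangle$.
2. For each $\ell\in[q]$, find the multilinear form $h_\ell$ of least coefficient norm, in the blocks other than $\ell$, with $h_\ell(X_i)=1$ for all $i$. For each coordinate $a>qn$, find in the same way a form $h'_a$ in blocks $2,\dots,q$ with $h'_a(X_i)=X_{ia}$.
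3. Output the energy
$$f(x)=n^qF(x)+\sum_\ell\big(1-h_\ell(x)\big)+\sum_{a>qn}\big(1-x_ah'_a(x)\big).\tag{2}$$

App. C.6 shows that, on the event of Thm. 4, $f$ is nonnegative and vanishes exactly on the sample. This completes the proof of Thm. 2.

**Runtime and capacity.** The algorithm computes $m$ projections and solves fewer than $2q$ linear systems, all in dimension at most $k^q$. It therefore uses $O(k^{4q})$ arithmetic operations. By part 2 of Thm. 2, with high probability no nonconstant energy of degree at most $q$ has $C_qk^{q-1}$ given random patterns as ground states. The capacity is thus optimal up to a constant factor.

## References

- Alon, Babai, Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*.
- Baldi, Venkatesh (1987). Number of stable points for spin-glasses and neural networks of higher orders. *Phys. Rev. Lett.*
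- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. *Invent. Math.*
- Barndorff-Nielsen (1978). *Information and Exponential Families in Statistical Theory*.
- Blumer, Ehrenfeucht, Haussler, Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*.
- Bogdan, Bosy, Skalski (2022). Maximum likelihood estimation for discrete exponential families and random graphs. *ALEA*; arXiv:1911.13143.
- Buchholz (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.*
- Candès, Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*
- Candès, Sur (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.*
- Cover (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.*
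- Fienberg, Rinaldo (2012). Maximum likelihood estimation in log-linear models. *Ann. Statist.*
- Haagerup, Thorbjørnsen (1999). Random matrices and K-theory for exact C\*-algebras. *Doc. Math.*
- Haberman (1974). *The Analysis of Frequency Data*.
- Kahle (2010). Neighborliness of marginal polytopes. *Beitr. Algebra Geom.*
- Kivva, Potechin (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv preprint.
- Krotov, Hopfield (2016). Dense associative memory for pattern recognition. *NeurIPS*.
- Kwapień (1987). Decoupling inequalities for polynomial chaos. *Ann. Probab.*
- Li, Prater, Shen, Tang (2022). A super-resolution framework for tensor decomposition. *Inf. Inference*.
- Newman (1988). Memory capacity in neural network models: rigorous lower bounds. *Neural Networks*.
- O'Donnell, Zhao (2016). Polynomial bounds for decoupling, with applications. *CCC*.
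- Skalski, Stroiński (2025). Level sets and maximum likelihood estimation for the Ising model. arXiv:2511.20925.
- Tang, Bhaskar, Shah, Recht (2013). Compressed sensing off the grid. *IEEE Trans. Inf. Theory*.
- Uhler (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.*

## A Additional Background

Markov's inequality gives $\mathbb P(|Y|>e\,\mathsf M(Y))\le e^{-p}$. Taking a maximum of at most $n^{2q}$ variables increases a bound on $\mathsf M$ by at most a constant factor. We also use the following standard facts.

**(F1) Hypercontractivity.** A polynomial $Y$ of degree $d$ in independent uniform signs satisfies $\|Y\|_{L^r}\le r^{d/2}\|Y\|_{L^2}$ for $r\ge2$.

**(F2) Contraction.** For a seminorm $N$, fixed vectors $v_i$, scalars $|w_i|\le2$ and independent uniform signs $\sigma_i$, we have $\mathsf M(N(\sum\sigma_iw_iv_i))\le2\,\mathsf M(N(\sum\sigma_iv_i))$.

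**(F3) Efron–Stein.** Let $Y$ be a vector-valued function of independent variables, and let $Y_j$ not depend on the $j$-th variable. Then $\mathbb E\|Y-\mathbb EY\|^2\le\sum_j\mathbb E\|Y-Y_j\|^2$.

**(F4) Gaussian matrices** (Bandeira et al., 2023, with Gaussian concentration). Let $G$ be a $d_1\times d_2$ matrix with centered, jointly Gaussian entries. Let $\sigma^2=\max(\|\mathbb EGG^\top\|,\|\mathbb EG^\top G\|)$, and let $v^2$ be the operator norm of the covariance matrix of the entries. For $r\ge1$,
$$(\mathbb E\|G\|^r)^{1/r}\le C\big(\sigma+v\log^{3/2}(d_1+d_2)+v\sqrt r\big).$$

**(F5) Hitting large sets** (Blumer et al., 1989). Let $\alpha,\gamma\le1/2$, and consider a class of VC dimension at most $D$. With probability at least $1-\gamma$, an i.i.d. sample of size $C\alpha^{-1}(D\log(1/\alpha)+\log(1/\gamma))$ meets every set in the class of probability at least $\alpha$. The sets $\{h>0\}$, with $h$ in a $D$-dimensional function space, form such a class.

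**(F6) Nets.** For $0<\alpha\le1/2$ there is a set $\mathcal N_\alpha$ of at most $(3q/\alpha)^{qn}$ product tensors with the following property. For each product tensor $u$ there is $u'\in\mathcal N_\alpha$ with $|\langle S,u-u'\rangle|\le\alpha\|S\|_{\rm inj}$ for all $S\in H$. (Take products of $\alpha/q$-nets of the sphere.) In particular, $\|S\|_{\rm inj}\le2\max_{u\in\mathcal N_{1/2}}|\langle S,u\rangle|$.

## B Proofs from Sections 3 and 4.1

*Proof of Prop. 1.* Let $f$ be as in Def. 1, and let $\hat\mu$ be the empirical distribution. By Thm. 1, the MLE does not exist. We have $\mu_{-\lambda f}\to\hat\mu$ as $\lambda\to\infty$, and
$$\mathcal L(g)=-\log m-\mathrm{KL}(\hat\mu\,\|\,\mu_g).$$
So the supremum is $-\log m$, and every maximizing sequence converges to $\hat\mu$.

A distribution with the same $q$-way marginals as $\hat\mu$ gives $f$ mean zero, so it is supported on the sample. Integrating an extension of the indicator of $X_i$ shows that it gives $X_i$ mass $1/m$. ∎

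*Proof of Thm. 3.* Relabel the variables so that, for each $j$, at most $D$ sets of $\Delta$ have least element $j$. Let $\mathcal H_j$ be the span of the corresponding monomials.

Take a nonzero $h\in\mathcal H_j$, and an inclusion-maximal set $S$ whose coefficient in $h$ is nonzero. After any fixing of the variables outside $S$, that coefficient is unchanged. The restriction of $h$ is therefore nonzero. It is odd in $x_j$, so it is positive somewhere. Each pattern on $S$ has conditional probability at least $\beta^{|S|}$, which gives $\mathbb P(h>0)\ge\beta^q$.

By (F5) and a union bound over $j$, with probability at least $1-\gamma$ every nonzero function in every $\mathcal H_j$ is positive at some sample. On this event, suppose that a nonzero $f\ge0$ in $\mathcal B_\Delta$ vanishes on the sample. It is not constant, so let $j$ be the first variable on which it depends. Let $x^{\oplus j}$ be $x$ with bit $j$ flipped. Then $h(x)=f(x)-f(x^{\oplus j})$ is a nonzero element of $\mathcal H_j$ with $h(X_i)\le0$ for all $i$. This is a contradiction, and Thm. 1 applies. ∎

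## C Proofs from Sections 4.2 and 5

### C.1 The tangent spaces are nearly orthogonal

**Lemma 1.** *Let $Q_1,\dots,Q_m$ be fixed positive semidefinite $D\times D$ matrices with $D\le n^q$. Put $a=\max_j\|Q_j\|$ and $b=\|\sum_jQ_j\|$. Let $x_1,\dots,x_m$ be independent and uniform on $\{\pm n^{-1/2}\}^n$.*

1. *We have $\mathsf M(\|\sum_jx_jx_j^\top\otimes Q_j\|)\le C(a+b/n)$.*
2. *If $Q_j=W_jW_j^\top$ with $W_j\in\mathbb R^{D\times n}$, then $\mathsf M(\|[W_1x_1,\dots,W_mx_m]\|^2)\le C(a+b/n)$.*

*Proof.* Assume $a>0$. Both quantities are convex in $(x_j)$. By Jensen's inequality we may replace $x_j$ by $\sqrt{\pi/(2n)}\,g_j$, with $g_j$ standard Gaussian. Part 2 then follows from (F4), with $\sigma^2\le C\max(a,b/n)$ and $v^2\le Ca/n$.

For part 1, Wick's formula gives
$$\mathbb E\operatorname{tr}\Big(\sum_jg_jg_j^\top\otimes Q_j\Big)^p=\sum_\omega n^{\lambda(\omega)}\sum_{\mathbf j\sim\pi(\omega)}\operatorname{tr}(Q_{j_1}\cdots Q_{j_p}).\tag{3}$$
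Here $\omega$ ranges over pairings of the $2p$ occurrences of Gaussian vectors, and $\lambda(\omega)$ counts the free coordinate sums. The partition $\pi(\omega)$ of $[p]$ is generated by the paired positions. The inner sum is over index sequences that are constant on its blocks.

For a partition $\pi$ with $|\pi|$ blocks, we claim that
$$\Big\|\sum_{\mathbf j\sim\pi}Q_{j_1}\cdots Q_{j_p}\Big\|\le a^{p-|\pi|}b^{|\pi|}.$$
Write the sum as a composition of $p$ maps, storing the index of each unfinished block in an extra tensor factor:

- A singleton applies $\sum_jQ_j$, of norm $b$.
- The first element of a larger block applies $v\mapsto\sum_jQ_jv\otimes e_j$, of norm at most $\sqrt{ab}$. Its last element applies the adjoint of this map.
- Each intermediate element applies $v\otimes e_j\mapsto Q_jv\otimes e_j$, of norm at most $a$.

Multiplying these bounds proves the claim.

Let $R=\lceil b/a\rceil\le m$, and let $G$ be a standard Gaussian $n\times R$ matrix. Identity (3), applied to $R$ scalars equal to one, gives $\sum_\omega n^{\lambda(\omega)}R^{|\pi(\omega)|}=\mathbb E\operatorname{tr}(GG^\top)^p$. Hence (3) is at most $Dna^p\,\mathbb E\|G\|^{2p}$. By (F4), its $p$-th root is at most $Ca(n+R)$. Dividing by $n$ proves part 1. ∎

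Let $\tau_i$ be the tensor product of $r$ specified factors of $t_i$. Applying part 1 to one factor at a time gives
$$\mathsf M\Big(\Big\|\sum_i\tau_i\tau_i^\top\Big\|\Big)\le C(1+m/n^r).\tag{4}$$

*Proof of Prop. 2.* The space $V_i$ is the orthogonal sum of $\operatorname{range}U_{i1}$ and the spaces $U_{i\ell}\big((x_i^\ell)^\perp\big)$, $\ell\ge2$. So each $v\in V_i$ equals $\sum_\ell U_{i\ell}\alpha_\ell$ with $\sum_\ell\|\alpha_\ell\|^2=\|v\|^2$. It therefore suffices to bound the $q^2$ block matrices
$$\Gamma^{\ell\ell'}=\big(\mathbf 1_{i\ne j}\,U_{i\ell}^\top U_{j\ell'}\big)_{i,j}.$$
Each is four times the average, over $A\subseteq[m]$, of its restriction to $i\in A$, $j\notin A$. Fix $A$.

Fix distinct $\ell,\ell'$. Put $y_i=x_i^{\ell'}$, and let $z_i$ be the product of the $q-2$ factors other than $\ell,\ell'$. For $j\notin A$, define
$$W_j=\sum_{i\in A}\langle z_i,z_j\rangle\,e_iy_i^\top.$$
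The restriction of $\Gamma^{\ell\ell'}$ has block columns $x_j^\ell\otimes W_j$. Its squared norm is thus $\|\sum_jx_j^\ell x_j^{\ell\top}\otimes W_jW_j^\top\|$. The restriction of $\Gamma^{\ell\ell}$ is $I_n\otimes[W_jy_j]_{j\notin A}$.

The vectors $x_j^\ell,y_j$ with $j\notin A$ are independent of all the matrices $W_j$. By Lemma 1, applied conditionally with $Q_j=W_jW_j^\top$, it remains to show that $\mathsf M(a+b/n)\le C\delta$.

*The bound on $a$.* Put $Z_{ij}=\langle z_i,z_j\rangle^2$. Then $\mathbb EZ_{ij}=n^{2-q}$ and, by (F1), $\mathsf M(Z_{ij})\le(2p/n)^{q-2}$. For fixed $j\notin A$, these variables are independent over $i\in A$. Symmetrization and Khintchine's inequality give
$$\mathsf M\Big(\sum_{i\in A}Z_{ij}\Big)\le mn^{2-q}+C\sqrt{pm}\,(2p/n)^{q-2}\le\delta n+o(n).$$
We have $W_j^\top W_j=\sum_iZ_{ij}y_iy_i^\top$. Lemma 1 with $D=1$, applied conditionally on the $z_i$, gives
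$$\mathsf M(\|W_j\|^2)\le C\,\mathsf M\Big(\max_iZ_{ij}+\frac1n\sum_iZ_{ij}\Big)\le C\delta+o(1).$$
This step uses $q\ge3$. Taking the maximum over $j$ yields $\mathsf M(a)\le C\delta$.

*The bound on $b$.* For a unit vector $s\in\mathbb R^A$, put $Y=\sum_is_iz_iy_i^\top$. Then
$$\sum_j\|W_j^\top s\|^2=\sum_j\|Y^\top z_j\|^2\le\Big\|\sum_{j\notin A}z_jz_j^\top\Big\|\cdot\Big\|\sum_{i\in A}(z_i\otimes y_i)(z_i\otimes y_i)^\top\Big\|.$$
The two factors are independent. By (4), $\mathsf M(b)\le C(1+\delta n)$, as required. ∎

### C.2 The corrections have small injective norm

Write $[z]_\eta=z\mathbf 1_{|z|\le\eta}$.

**Lemma 2.** *Fix an operator $L$ on $H$ with $\|L\|\le1$, a set $A\subseteq[m]$, a finite set $\mathcal N$ of unit vectors in $H$, and $\eta\in[\delta,1]$. Then*
$$\mathsf M\Big(\max_{u\in\mathcal N}\Big|\sum_{i\in A}[\langle Lt_i,u\rangle]_\eta\Big|\Big)\le C\eta^{1/3}\Big(1+\frac{\log|\mathcal N|}n\Big).$$

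*Proof.* The variable $\xi=\langle Lt_i,u\rangle$ is symmetric, and $\mathbb E\xi^2\le n^{-q}$. By (F1), $\|\xi\|_{L^r}\le(r/n)^{q/2}$ for $r\ge2$. Expanding the exponential gives $\mathbb E\exp(2c_0n|\xi|^{2/q})\le2$ for an absolute constant $c_0>0$.

Put $\lambda=c_0n\eta^{-1/3}$. Since $1-2/q\ge1/3$, we have $\lambda|[\xi]_\eta|\le c_0n|\xi|^{2/q}$. By symmetry and Cauchy–Schwarz,
$$\mathbb Ee^{\lambda[\xi]_\eta}\le1+\lambda^2\,\mathbb E\big[\xi^2e^{\lambda|[\xi]_\eta|}\big]\le\exp(C\lambda^2n^{-q}).$$
The product over $i\in A$ is at most $\exp(C\delta\eta^{-2/3}n)\le e^{Cn}$. Thus the maximum exceeds $(\log|\mathcal N|+Cn+s)/\lambda$ with probability at most $2e^{-s}$. Integrate this tail and use $p\le n$. ∎

For $B\subseteq[m]$, let $\mathcal A_BS=(P_jS)_{j\in B}$, and let $\Gamma_B$ be the principal block of $\Gamma$ indexed by $B$. Then $\mathcal A_B\mathcal A_B^*=I+\Gamma_B$. Define
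$$L_{B,r}=\mathcal A_B^*\Gamma_B^r\mathcal A_B=\sum P_{j_0}P_{j_1}\cdots P_{j_r}.\tag{5}$$
The sum is over *walks* in $B$, meaning sequences whose consecutive entries differ.

On $\mathcal G$ we have $\|\mathcal A_Bv\|\le\varepsilon\|v\|$ whenever $v\in V_i$ and $i\notin B$. Consequently,
$$\|L_{B,r}\|\le2\varepsilon^r,\qquad\|L_{B,r}t_i\|\le2\varepsilon^{r+1}\quad(i\notin B).\tag{6}$$
For $B=[m]\setminus\{i\}$ we also have $\Pi_i=\mathcal A_B^*(I+\Gamma_B)^{-1}\mathcal A_B$. This gives
$$\Pi_i=\sum_{r\ge0}(-1)^rL_{[m]\setminus\{i\},r},\qquad\|\Pi_iv\|^2\le2\varepsilon^2\|v\|^2\quad(v\in V_i).\tag{7}$$
In particular, $1\le w_i\le1+4\varepsilon^2\le2$.

*Proof of Prop. 3.* For a random tensor $S$, write $\Phi(S)=\mathsf M(\mathbf 1_{\mathcal G}\|S\|_{\rm inj})$. This is a seminorm.

**Step 1: a fixed subsample.** Fix $B$ and $r$, and condition on the samples in $B$. If $\|\Gamma_B\|>\varepsilon$, then $\mathcal G$ fails. Otherwise $L=L_{B,r}/(2\varepsilon^r)$ is a fixed operator of norm at most one.

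Apply Lemma 2 to the samples outside $B$, with $\eta=\varepsilon$ and $\mathcal N=\mathcal N_{1/2}$. By (6), the truncation has no effect on $\mathcal G$. Hence
$$\Phi\Big(\sum_{i\notin B}L_{B,r}t_i\Big)\le C\varepsilon^{r+1/3}.\tag{8}$$

**Step 2: a random subsample.** Define
$$R_r(\theta)=\sum_i\ \sum_{\text{walks avoiding }i}\theta^{|\{j_0,\dots,j_r\}|}\,P_{j_0}\cdots P_{j_r}t_i.$$
This is a polynomial in $\theta$ of degree at most $d=r+1$. If $B$ contains each index independently with probability $\theta$, then (5) gives
$$\mathbb E_B\sum_{i\notin B}L_{B,r}t_i=(1-\theta)R_r(\theta).$$
By (8), $\Phi(R_r(\theta))\le C\varepsilon^{r+1/3}$ for $0\le\theta\le1/2$.**Step 3: extrapolation.** Apply Lagrange interpolation at the nodes $s/(2d)$, $s=0,\dots,d$, and evaluate at $\theta=1$. The absolute values of the coefficients sum to at most
$$\sum_{s=0}^d\frac{(2d)^d}{s!\,(d-s)!}=\frac{(4d)^d}{d!}\le(4e)^d.$$
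Therefore $\Phi(R_r(1))\le C(4e\varepsilon)^r\varepsilon^{1/3}$. On $\mathcal G$, (7) gives $\sum_i\Pi_it_i=\sum_r(-1)^rR_r(1)$. Summing over $r$ proves the claim when $\varepsilon\le1/(8e)$. ∎

### C.3 The certificate is small far from the samples

*Proof of Prop. 4.* Let $N(S)$ be the supremum of $|\langle S,u\rangle|$ over product tensors with $\rho(u)\le\gamma$, or zero if there are none. Put $S_0=\sum_it_i$. Lemma 2 with $L=I$ and $\eta=1$ gives $\mathsf M(\|S_0\|_{\rm inj})\le C$.

If $\rho(u)\le\gamma$, its approximation $u'\in\mathcal N_\gamma$ satisfies $\rho(u')\le2\gamma$. Hence
$$N(S_0)\le\max_{u'\in\mathcal N_\gamma}\Big|\sum_i[\langle t_i,u'\rangle]_{2\gamma}\Big|+\gamma\|S_0\|_{\rm inj}.$$
Lemma 2 now yields $\mathsf M(N(S_0))\le C\gamma^{1/3}\log(3q/\gamma)\le C\gamma^{1/4}$.

To include the weights, replace each $x_i^1$ by $\sigma_ix_i^1$, with independent uniform signs $\sigma_i$. This preserves the law of the data. It leaves $V_i$, $\Pi_i$, $w_i$, $\mathcal G$ and $N$ unchanged, and sends $t_i$ to $\sigma_it_i$. Applying (F2) conditionally on the original data, and then Prop. 3, we get
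$$\mathsf M(\mathbf 1_{\mathcal G}N(T))\le2\,\mathsf M\Big(\mathbf 1_{\mathcal G}N\Big(S_0-\sum_i\Pi_it_i\Big)\Big)\le C\gamma^{1/4}+C\varepsilon^{1/3}.$$
Since $\varepsilon\le\gamma$, Markov's inequality and Prop. 2 finish the proof. ∎

### C.4 The gradients at the samples

Fix $i$, $\ell$ and a coordinate $a\in[n]$. Write $U=U_{i\ell}$ and $x=x_i^\ell$, and define
$$L_r=L_{[m]\setminus\{i\},r},\qquad K_r=U^\top L_rU,\qquad\zeta_r=\sqrt n\sum_{b\ne a}(K_r)_{ab}x_b.$$

**Lemma 3.** *For $0\le r\le\log n$, we have $\mathbb E\zeta_r^2\le C(r+1)^2\varepsilon^{2r}/n$.*

*Proof.* The matrix $K_r$ is independent of $x$. Its law is invariant under conjugation by signed permutation matrices, as one sees by applying such a matrix to block $\ell$ of all the other samples. So $\mathbb EK_r$ is diagonal, and
$$\mathbb E\zeta_r^2=\sum_{b\ne a}\mathbb E(K_r)_{ab}^2\le\frac1n\,\mathbb E\|K_r-\mathbb EK_r\|_F^2.\tag{9}$$

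The variable $\Lambda=(1+\|\Gamma\|)\|\Gamma\|^r$ bounds $\|L_{B,r}\|$ for every $B$. By Prop. 2, $\mathbb E\Lambda^2\le4\varepsilon^{2r}$. Let $\tau$ be the product of the factors of $t_i$ other than $x$, and put $\bar K=\mathbb E_\tau K_r$. We split the variance in (9) into two parts.

*Fluctuations due to $\tau$.* For a fixed matrix $Q$, we claim that
$$\operatorname{Var}(\tau^\top Q\tau)\le2q\|Q\|_F^2/n^q.$$
Fix all factors of $\tau$ but one, called $y$, and write $\tau=Jy$ with $J$ an isometry. The conditional variance is at most $2\|J^\top QJ\|_F^2/n^2$. Also,
$$\mathbb E\|J^\top QJ\|_F^2\le\mathbb E\|QJ\|_F^2=\|Q\|_F^2/n^{q-2}.$$
The claim follows from (F3). Summing it over the $n^2$ blocks of $L_r$ gives
$$\mathbb E_\tau\|K_r-\bar K\|_F^2\le2q\|L_r\|_F^2/n^q\le2q\Lambda^2.$$

*Fluctuations due to the other samples.* The matrix $\bar K$ is $n^{1-q}$ times the partial trace of $L_r$ over all factors except $\ell$. Deleting sample $j$ removes from (5) the walks that visit $j$.

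Group these walks by the position of their first visit to $j$. The sum over each group factors through $P_j$, which has rank at most $qn$. The change in $L_r$ therefore has rank at most $(r+1)qn$ and operator norm at most $2\Lambda$.

Partial traces do not increase the nuclear norm. So $\bar K$ changes by at most $2(r+1)qn^{2-q}\Lambda$ in Frobenius norm. By (F3),
$$\mathbb E\|\bar K-\mathbb E\bar K\|_F^2\le C(r+1)^2mn^{4-2q}\,\mathbb E\Lambda^2\le C(r+1)^2\varepsilon^{2r},$$
because $m\le n^{q-1}$ and $q\ge3$. Substituting both parts into (9) proves the lemma. ∎

*Proof of Prop. 5.* Work on $\mathcal G$. For $j\ne i$, the tensor $t_j-\Pi_jt_j$ is orthogonal to $V_i$. Therefore $\langle T,t_i\rangle=1$ and
$$U^\top T=w_i(x-Kx),\qquad K=U^\top\Pi_iU.$$
By (7), $\|K\|\le2\varepsilon^2$ and $(Kx)_a=K_{aa}x_a+\zeta/\sqrt n$, where $\zeta=\sum_r(-1)^r\zeta_r$. It follows that
$$\sqrt n\,|(U^\top T-x)_a|\le8\varepsilon^2+2|\zeta|.$$

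It remains to show that $|\zeta|\le\varepsilon$. By (6), $|\zeta_r|\le2\sqrt n\,\varepsilon^r$. For $\varepsilon\le e^{-2}$, the terms with $r>\log n$ therefore contribute $O(n^{-3/2})$.

For the other terms, note that
$$P_j=\sum_\ell U_{j\ell}U_{j\ell}^\top-(q-1)t_jt_j^\top.$$
So, on the whole probability space, $\zeta_r$ is a polynomial of degree at most $2q(r+2)$ in the bits of the data. Put $h=2q+4$ and take $\varepsilon\le h^{-q}/2$. By (F1) and Lemma 3,
$$\Big\|\sum_{r\le\log n}(-1)^r\zeta_r\Big\|_{L^h}\le\frac C{\sqrt n}\sum_r(r+1)h^{q(r+2)}\varepsilon^r\le\frac C{\sqrt n}.$$
This partial sum exceeds $\varepsilon/2$ in absolute value with probability $O_{q,\delta}(n^{-q-2})$. There are at most $qn^q$ triples $(i,\ell,a)$, so a union bound completes the proof. ∎

### C.5 The samples are global maximizers

*Proof of Thm. 4.* Choose $\rho_0\in(0,1/2]$ with $C_1\rho_0^{1/4}\le1/2$. This choice does not depend on $\delta$. Put $\eta=(C_1+10)\varepsilon^{1/4}$, and take $\delta$ small enough that
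$$\varepsilon\le\rho_0,\qquad 2^q\eta\,(1+2/\rho_0^2)\le\rho_0^2/4.\tag{10}$$

Apply Prop. 5, Prop. 4 with $\gamma=\varepsilon$ and $\gamma=\rho_0$, and Hoeffding's inequality. With probability $1-O_q(n^{-2})$, the event $\mathcal G$ holds together with:

- **(a)** $\langle T,t_i\rangle=1$ and $\|U_{i\ell}^\top T-x_i^\ell\|_\infty\le\eta/\sqrt n$ for all $i,\ell$;
- **(b)** $|\langle T,u\rangle|\le\eta$ if $\rho(u)\le\varepsilon$, and $|\langle T,u\rangle|\le1/2$ if $\rho(u)\le\rho_0$;
- **(c)** $|\langle x_i^\ell,x_j^\ell\rangle|\le\varepsilon$ for all $i\ne j$ and all $\ell$.

The rest of the proof is deterministic.

**Step 1: expansion around a sample.** Let $u$ be a product tensor with $\langle T,u\rangle>1/2$. By (b), $|\langle t_i,u\rangle|>\rho_0$ for some $i$. Write $u=\pm u^1\otimes\dots\otimes u^q$ with unit vectors
$$u^\ell=c_\ell x_i^\ell+v^\ell,\qquad c_\ell>\rho_0,\qquad v^\ell\perp x_i^\ell.$$
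If $u$ is a sign tensor, take each $u^\ell$ in $\{\pm n^{-1/2}\}^n$. Put $s_\ell=\|v^\ell\|$ and $s=\max_\ell s_\ell$. Expand $\langle T,u\rangle$ into $2^q$ terms, according to which factors are $v^\ell$.

- The term with no such factor has absolute value $\prod c_\ell$.
- The term with $q$ such factors is at most $\kappa\prod s_\ell$ in absolute value, where $\kappa=\|T\|_{\rm inj}\ge1$.
- A term with between $2$ and $q-1$ such factors pairs $T$ with a tensor of norm at most $s^2$. If this tensor is nonzero, normalize it. It is orthogonal to $t_i$, and it retains a factor $x_i^\ell$. By (c), its overlap with every other $t_j$ is at most $\varepsilon$. By (b), the term is at most $\eta s^2$ in absolute value.
- A term with one such factor is at most $|\langle g,v^\ell\rangle|$ in absolute value, where $g=U_{i\ell}^\top T-x_i^\ell$. By (a), $g\perp x_i^\ell$ and $\|g\|\le\eta$, so this is at most $\eta$.

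For a sign tensor, the last bound improves to
$$|\langle g,v^\ell\rangle|=|\langle g,u^\ell-x_i^\ell\rangle|\le\frac\eta{\sqrt n}\|u^\ell-x_i^\ell\|_1=\eta(1-c_\ell)\le\eta s^2.$$

Assume without loss of generality that $s=s_1$. Since $q\ge3$ and $c_2c_3+s_2s_3\le1$,
$$\prod c_\ell+\prod s_\ell\le\max(c_1,s_1)\le1-\rho_0^2s^2/2.$$
The last inequality uses $1-c_1\ge s^2/2$ and $1-s_1\ge c_1^2/2\ge\rho_0^2/2$. Also $\prod s_\ell\le s^2$. Altogether,
$$\langle T,u\rangle\le1-\frac{\rho_0^2s^2}2+(\kappa-1)s^2+2^q\eta\cdot\begin{cases}s^2&\text{for sign tensors,}\\1&\text{in general.}\end{cases}\tag{11}$$

**Step 2: the injective norm.** Apply (11) to a product tensor with $\langle T,u\rangle=\kappa$. Since $s^2\le1-\rho_0^2$, we obtain $\kappa-1\le2^q\eta/\rho_0^2$.

**Step 3: sign tensors.** By (10), (11) and Step 2, every sign tensor with $\langle T,u\rangle>1/2$ satisfies
$$\langle T,u\rangle\le1-\rho_0^2s^2/4.$$
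If $s=0$, then $u=\pm t_i$, and positivity forces $u=t_i$. Otherwise $s^2\ge1-c_1\ge2/n$. The theorem follows with $c=\rho_0^2/2$. ∎

### C.6 Memorization

*Proof of Thm. 2, part 1.* Take $\delta$ from Thm. 4, and set $c_q=\delta(2q)^{1-q}$. Then $m\le c_qk^{q-1}$ implies $m\le\delta n^{q-1}$. Work on the event of Thm. 4.

For each $\ell$, the tensors $\bigotimes_{r\ne\ell}x_i^r$, $i\in[m]$, have the same Gram matrix as the unit vectors $U_{i\ell}e_1\in V_i$. Its least eigenvalue is at least $1-\varepsilon\ge1/2$. So the samples are distinct, and every function on them extends to a multilinear form in any $q-1$ blocks. In particular, the forms $h_\ell$ and $h'_a$ of Section 5 exist. They are bounded by $\sqrt{2m}$ on the cube.

Consider the energy $f\in\mathcal B_q$ in (2). If $t(x)\notin\{t_1,\dots,t_m\}$, then for large $n$,
$$f(x)\ge cn^{q-1}-2q\sqrt{2m}>0.$$

If $t(x)=t_i$, then $x^\ell=\sigma_\ell x_i^\ell$ for signs with $\prod_\ell\sigma_\ell=1$. Hence $h_\ell(x)=\sigma_\ell$ and $h'_a(x)=\sigma_1X_{ia}$, and
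$$f(x)=\sum_\ell(1-\sigma_\ell)+\sum_{a>qn}(1-\sigma_1x_aX_{ia}).$$
This is nonnegative, and it vanishes exactly when $x=X_i$. The sample is therefore memorized, and Prop. 1 shows that the MLE does not exist. ∎
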